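\documentclass[11pt]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Computing a Small Necessarily Agreeable Set for Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A group of $n$ agents ranks $m$ items. A subset of the items is \emph{necessarily agreeable} if every agent likes it at least as much as its complement under all responsive preferences consistent with her ranking. Earlier work found such a subset of size $\frac m2+O(\log m)$ when $n$ is constant. We determine the dependence on the number of agents. For all $n$ and $m$, we compute a necessarily agreeable subset of size $\frac m2+O(n\log(1+m/n))$ in deterministic polynomial time. For all $n\ge3$ and all $m$, the second term is optimal in the worst case up to an absolute constant factor. More generally, if each agent asks for a $1/k$ share and has at most $d$ indifference classes, where $k,d\ge2$ and $3\le n\le m$, then the worst-case size is $\frac mk+\Theta\left(n\log\left(2+\min\{d,\frac m{kn}\}\right)\right)$.
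\end{abstract}

\section{Introduction}

When a group shares a single bundle of items, its members may disagree about what the bundle should contain. A modest requirement is that nobody would rather have the items that were left out. A bundle with this property is called \emph{agreeable}. The set of all items always qualifies, so the question is how many items the group can do without.

The problem is due to Suksompong \cite{Suksompong16}, who proved that $n$ agents with monotonic preferences over $m$ items always have an agreeable set of size at most $\min\{\lfloor\frac{m+n}2\rfloor,m\}$, and that this is tight. Goldberg et al.\ \cite{GoldbergHoIg22} later attained this size in polynomial time for additive utilities. These results use the agents' preferences over subsets. Often all that we know is how each agent ranks the single items. We must then choose a \emph{necessarily agreeable} set, one that is agreeable however the rankings are extended to responsive preferences.

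For a constant number of agents, Manurangsi and Suksompong \cite{ManurangsiSu17} obtained a necessarily agreeable set of size $\frac m2+O(\sqrt{m\log\log m})$. In the journal version of their work \cite{ManurangsiSu19}, they reduced this to $\frac m2+O(\log m)$. They also showed, using the permutations of Newman, Neiman, and Nikolov \cite{NewmanNeNi12}, that three agents can require $\frac m2+\Omega(\log m)$ items. To our knowledge, these are the best published bounds for the problem.

These bounds do not determine the cost of each additional agent. The upper bound is obtained by splitting the items so that every prefix of every ranking is nearly halved, and then compensating each agent separately with her favorite excluded items. The guaranteed excess over $\frac m2$ is therefore about $n$ times the discrepancy of $n$ permutations. This is $O(n^2\log m)$ with the discrepancy bound of Bohus \cite{Bohus90}, and $O(n^{3/2}\log m)$ with that of Spencer, Srinivasan, and Tetali \cite{SpencerSrTe01}. Better discrepancy bounds cannot bring this product below the order of $n^{3/2}$ when $m\ge n$. Indeed, any $n$ sets can be made prefixes of $n$ rankings, and $n$ sets on $n$ items can have discrepancy $\Omega(\sqrt n)$ (see \cite{Spencer85}). Hence this analysis gives nothing once $n$ is much larger than $m^{2/3}$.

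In this paper, we show that for all $n\ge3$ and all $m$, the worst-case size of a smallest necessarily agreeable set is
\[
\frac m2+\Theta\left(n\log\left(1+\frac mn\right)\right),
\]
where the hidden constants are absolute. In particular, $\frac m2+o(m)$ items suffice in the worst case exactly when $n=o(m)$. Comparing with Suksompong's bound, we see that for $3\le n\le m$, knowing only the rankings multiplies the worst-case excess by $\Theta(\log(1+m/n))$.

In Section~\ref{sec:agreeable}, we prove the upper bound with a deterministic algorithm that runs in time polynomial in $n$ and $m$. The algorithm rounds a fractional set in phases. Instead of compensating the agents one at a time, each phase slightly raises every fractional item, which benefits all agents at once. We then round so that the error on each prefix is at most what that prefix has gained.

Next, in Section~\ref{sec:quotas}, we let each agent place arbitrary quotas on at most $d$ prefixes of her ranking. We approximate the smallest set that meets the quotas within an additive error of $O(n\log(2+\min\{d,\mathrm{OPT}/n\}))$. This yields a set of size $\frac mk+O(n\log(2+\min\{d,\frac m{kn}\}))$ that is necessarily worth at least $1/k$ to agents with at most $d$ indifference classes each. For example, if the agents grade the items on a fixed scale, then $\frac m2+O(n)$ items suffice for necessary agreeability.

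Finally, in Section~\ref{sec:lower}, we give matching worst-case instances for three or more agents. They are built from many copies of a variant of the construction in \cite{NewmanNeNi12}. The restriction to $n\ge3$ is needed, since two agents always have a necessarily agreeable set of size at most $\lfloor\frac m2\rfloor+1$ \cite{Suksompong16}.

\section{Preliminaries}

There are $n\ge1$ agents and a set $S$ of $m\ge1$ items. Each agent reports a complete and transitive preference on single items, which divides $S$ into ordered indifference classes. A \emph{top set} of the agent is the union of her first few classes; both $\emptyset$ and $S$ count as top sets. A preference without ties is a \emph{ranking}, and its top sets are its \emph{prefixes}.

All logarithms are to base $2$ unless another base is shown, and all constants hidden in asymptotic notation in our results are absolute. For a vector $y$ indexed by items, we write $y(A)=\sum_{x\in A}y(x)$. A coordinate of $y$ is \emph{fractional} if it lies strictly between $0$ and $1$.

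We use the following notions from \cite{Suksompong16}.

\begin{definition}
A complete and transitive preference $\succeq$ on the subsets of $S$ is \emph{responsive} if, whenever $x\notin T$, we have $T\cup\{x\}\succeq T$, and also $(T\setminus\{x'\})\cup\{x\}\succeq T$ for every $x'\in T$ with $\{x\}\succeq\{x'\}$.
\end{definition}

\begin{definition}
Let $k\ge2$ be an integer. A set $T\subseteq S$ is \emph{necessarily worth at least $1/k$} to an agent if $S\setminus T$ can be split into possibly empty sets $T_1,\dots,T_{k-1}$ such that $T\succeq T_j$ for every $j$ and every responsive $\succeq$ that agrees with her preference on single items. When $k=2$, we call $T$ \emph{necessarily agreeable} to the agent.
\end{definition}

The next lemma turns this definition into linear inequalities. Suksompong \cite{Suksompong16} proved it for $k=2$ and rankings, and his argument extends readily.

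\begin{lemma}\label{lem:char}
A set $T$ is necessarily worth at least $1/k$ to an agent if and only if $|T\cap P|\ge|P|/k$ for each of her top sets $P$.
\end{lemma}

\begin{proof}
Suppose that the inequalities hold. List the items from best to worst, breaking ties in favor of $T$. As a prefix $P$ of this list grows through an indifference class, $|T\cap P|-|P|/k$ first rises and then falls. It is therefore nonnegative for every prefix, that is, $(k-1)|T\cap P|\ge|P\setminus T|$. Deal the items of $S\setminus T$, in order, cyclically to $T_1,\dots,T_{k-1}$. The prefix ending at the $h$th item of $T_j$ has more than $(h-1)(k-1)$ items outside $T$, and hence at least $h$ items in $T$. So the $h$th item of $T$ precedes the $h$th item of $T_j$ for every $h\le|T_j|$, and responsiveness gives $T\succeq T_j$.

Conversely, suppose that $|T\cap P|<|P|/k$ for a top set $P$. Let $v$ be a positive function on items that represents the agent's preference. For $\varepsilon>0$, the additive utility $u=\mathbf 1_P+\varepsilon v$ is responsive and agrees with this preference. If $\varepsilon$ is small, then $u(T)<u(S)/k$. Every split of $S\setminus T$ into $k-1$ sets then contains a set that is strictly better than $T$.
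\end{proof}

\section{Necessarily Agreeable Sets}\label{sec:agreeable}

In this section, we prove our main result.

\begin{theorem}\label{thm:main}
For any $n$ agents and $m$ items, there is a set of size at most
\[
\frac m2+384\,n\log\left(1+\frac mn\right)
\]
that is necessarily agreeable to all agents. A deterministic algorithm finds such a set in time polynomial in $n$ and $m$.
\end{theorem}

We have not optimized the constant. By Lemma~\ref{lem:char}, every necessarily agreeable set has at least $\frac m2$ items, so the algorithm has approximation ratio $1+o(1)$ whenever $n=o(m)$.

The plan is to start with one half of every item and to halve the number of fractional items repeatedly. When $f$ fractional items remain, we can afford to raise each of them by $\Theta(n/f)$, for a total cost of $O(n)$. A prefix with $j$ items that are still fractional then gains $\Omega(jn/f)$. We therefore need a partial rounding whose error on a prefix of length $j$ is $O(jn/f)$. This leaves ample room on long prefixes and almost none on short ones.

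Our tool is a version of the partial coloring method \cite{Beck81,Spencer85}. Up to constants, it follows from the theorem of Lovett and Meka \cite{LovettMe15}, which Levy, Ramadas, and Rothvoss \cite{LevyRaRo17} made deterministic. Since we need only a second-moment condition, we can give a short proof in exact rational arithmetic. Choosing a direction by a trace estimate on a potential function is an idea that appears in \cite{LevyRaRo17,BansalLaVe22}.

\begin{lemma}\label{lem:partial}
Let $F$ be a set of at most $f$ items, and let $w\in[0,1]^F$ be rational. Let $A_1,\dots,A_a$ and $B_1,\dots,B_b$ be subsets of $F$, and let $\tau_1,\dots,\tau_b$ be positive integers such that
\[
a+4\sum_{j=1}^b\frac{|B_j|}{\tau_j^2}\le\frac f4.
\]
Then we can compute in deterministic polynomial time a vector $z\in[0,1]^F$ with at most $f/2$ fractional coordinates such that $z(A_i)=w(A_i)$ for all $i$ and $|z(B_j)-w(B_j)|\le\tau_j$ for all $j$.
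\end{lemma}

\begin{proof}
Let $K$ be the polytope of all $z\in[0,1]^F$ that satisfy the required equations and inequalities. Define
\[
\sigma=\sum_{j=1}^b\frac{|B_j|}{\tau_j^2}
\qquad\text{and}\qquad
Q(u)=\|u\|_2^2-4\sum_{j=1}^b\frac{u(B_j)^2}{\tau_j^2}\quad\text{for }u\in\mathbb R^F.
\]
Starting from $z=w$, we maintain $z\in K$ and $Q(z-w)\ge0$. Call $j$ \emph{tight} if $|z(B_j)-w(B_j)|=\tau_j$. Since $\|z-w\|_2^2\le f$, the invariant implies that at most $f/4$ indices are tight.

Suppose that $z$ has more than $f/2$ fractional coordinates. Let $V$ be the space of vectors $u$ that vanish on the integral coordinates of $z$ and satisfy $u(A_i)=0$ for all $i$ and $u(B_j)=0$ for all tight $j$. Then
\[
\dim V>\frac f2-a-\frac f4\ge4\sigma.
\]
Let $\Pi$ be the orthogonal projection onto $V$, and let $e_x$, for $x\in F$, be the standard basis vectors. We have
\[
\sum_{x\in F}Q(\Pi e_x)=\dim V-4\sum_{j=1}^b\frac{\|\Pi\mathbf 1_{B_j}\|_2^2}{\tau_j^2}\ge\dim V-4\sigma>0.
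\]
Hence some column $u$ of $\Pi$ satisfies $Q(u)>0$; in particular, $u\ne0$. Write
\[
Q(z-w+\lambda u)=Q(z-w)+\beta\lambda+Q(u)\lambda^2.
\]
Replacing $u$ by $-u$ if needed, we may assume that $\beta\ge0$. Move to $z+\lambda u$ for the largest $\lambda\ge0$ such that this point lies in $K$. The invariant is preserved. Since $u\in V$, integral coordinates stay integral and tight indices stay tight. By the maximality of $\lambda$, a new coordinate becomes integral or a new index becomes tight. The process therefore stops after at most $|F|+b$ moves, and at that point at most $f/2$ coordinates are fractional.

It remains to bound the size of the numbers. The space $V$ is the kernel of a $0/1$ matrix. So $u$ can be computed in polynomial time and scaled to an integer vector whose bit length is polynomial in $|F|$, regardless of $w$ and $z$. A move then multiplies a common denominator of $w$ and $z$ by a single integer of the form $|u(x)|$ or $|u(B_j)|$. Each move thus adds only polynomially many bits to this denominator.
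\end{proof}

We apply this lemma to intervals of the rankings, as is usual for the discrepancy of permutations \cite{Bohus90,SpencerSrTe01}. Here the intervals grow longer further down a ranking, at a rate that makes their contributions to Lemma~\ref{lem:partial} a convergent series. Related uses of several scales occur in the bin packing algorithms of Karmarkar and Karp \cite{KarmarkarKa82} and especially of Hoberg and Rothvoss \cite{HobergRo17}.

\begin{lemma}\label{lem:relative}
Let $F$ be a set of at most $f$ items with $n$ rankings, let $w\in[0,1]^F$ be rational, and let $q$ be a positive integer with $96nq\le f$. Then we can compute in deterministic polynomial time a vector $z\in[0,1]^F$ with at most $f/2$ fractional coordinates such that $z(F)=w(F)$ and
\[
|z(P)-w(P)|\le\frac{2|P|}q
\]
for every prefix $P$ of every ranking.
\end{lemma}

\begin{proof}
Let $P_i(j)$ denote the set of the first $j$ items in ranking $i$. The \emph{level} of a position $j\in\{1,\dots,|F|\}$ is the least integer $\ell\ge0$ with $j\le4^{\ell+1}q$. A position of level $\ell$ is a \emph{checkpoint} if it is divisible by $4^\ell$, and an \emph{anchor} if it is divisible by $8^\ell$. Level $\ell$ contains at most $4q$ checkpoints and at most $4q/2^\ell$ anchors. Only finitely many levels occur, so there are fewer than $8q$ anchors in total.

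We invoke Lemma~\ref{lem:partial} with the following sets.
\begin{itemize}
\item The sets whose sums are preserved exactly are $F$ and the sets $P_i(j)$ for all rankings $i$ and anchors $j$. There are at most $1+n(8q-1)\le8nq$ of them.
\item For every ranking $i$ and every checkpoint $j$ of level $\ell\ge1$, let $j^\circ=8^\ell\lfloor j/8^\ell\rfloor$. We include the set $P_i(j)\setminus P_i(j^\circ)$ with tolerance $4^\ell$. This set has fewer than $8^\ell$ items.
\end{itemize}
The hypothesis of Lemma~\ref{lem:partial} holds because
\[
8nq+4\sum_{\ell\ge1}4nq\cdot\frac{8^\ell}{16^\ell}=24nq\le\frac f4.
\]

Let $z$ be the resulting vector. Fix a ranking $i$, and put $e(j)=z(P_i(j))-w(P_i(j))$. Then $e$ vanishes at $0$ and at all anchors, which include all positions of level $0$. Consider a checkpoint $j$ of level $\ell\ge1$. Either $j^\circ=0$, or $j^\circ$ is a multiple of $8^\ell$ of level at most $\ell$ and is therefore an anchor. In both cases $e(j^\circ)=0$, and so $|e(j)|\le4^\ell$.

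Now let $j$ be any position of level $\ell\ge1$, so that $j>4^\ell q$. The position $j'=4^\ell\lfloor j/4^\ell\rfloor$ is a positive multiple of $4^\ell$ of level at most $\ell$, and is therefore a checkpoint. Every coordinate of $z-w$ has absolute value at most $1$, so
\[
|e(j)|\le|e(j')|+(j-j')<2\cdot4^\ell<\frac{2j}q.\qedhere
\]
\end{proof}

An error proportional to the length of the prefix can be canceled by raising all coordinates equally. This gives a rounding in which no prefix loses any weight.

\begin{lemma}\label{lem:round}
Suppose that we are given $n$ rankings of $S$ and a rational vector $y\in[0,1]^S$ with $f_0$ fractional coordinates. Then we can compute in deterministic polynomial time a set $T\subseteq S$ such that $|T\cap P|\ge y(P)$ for every prefix $P$ of every ranking, and
\[
|T|\le y(S)+384\,n\log\left(1+\frac{f_0}n\right).
\]
\end{lemma}

\begin{proof}
We update $y$ in phases. As long as its number $f$ of fractional coordinates is at least $96n$, we let $q=\lfloor f/(96n)\rfloor$ and perform two steps.
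\begin{enumerate}
\item Obtain $w$ from $y$ by replacing each fractional coordinate $y(x)$ with $\min\{1,y(x)+2/q\}$. Let $F$ be the set of fractional coordinates of $w$.
\item Apply Lemma~\ref{lem:relative} to the restrictions of $w$ and of the rankings to $F$, obtaining $z$. The new vector $y'$ equals $z$ on $F$ and $w$ elsewhere.
\end{enumerate}
Since $|F|\le f$, the lemma applies, and $y'$ has at most $f/2$ fractional coordinates.

Let $P$ be a prefix. Then $P\cap F$ is a prefix of the restricted ranking, and $w(x)=y(x)+2/q$ for all $x\in F$. Hence
\[
y'(P\cap F)\ge w(P\cap F)-\frac{2|P\cap F|}q=y(P\cap F).
\]
No coordinate outside $F$ decreases, so $y'(P)\ge y(P)$. Moreover, $q\ge f/(192n)$, which gives
\[
y'(S)=w(S)\le y(S)+\frac{2f}q\le y(S)+384n.
\]

Once fewer than $96n$ fractional coordinates remain, we raise them all to $1$ and let $T$ be the support of the vector. No prefix sum has decreased at any point.

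We now bound the total increase. If $f_0<96n$, there are no phases, and the increase is at most $f_0\le96n\log(1+f_0/n)$, because $\log(1+t)\ge\min\{t,1\}$ for $t\ge0$. Otherwise, the number $R$ of phases satisfies $f_0/2^{R-1}\ge96n$, so $R\le\log(f_0/n)-5$. The increase is then at most $384nR+96n\le384n\log(f_0/n)$.

Finally, the first step of a phase multiplies a common denominator of the coordinates by at most $q$. The second step adds a number of bits that is polynomial in $m$ and $n$, as shown in the proof of Lemma~\ref{lem:partial}. The whole procedure therefore runs in polynomial time.
\end{proof}

The main result follows at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Break each agent's ties arbitrarily, and apply Lemma~\ref{lem:round} to the vector whose coordinates all equal $\frac12$. The resulting set has the stated size and contains at least half of every top set of every agent. By Lemma~\ref{lem:char}, it is necessarily agreeable to all agents.
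\end{proof}

\section{General Quotas}\label{sec:quotas}

In this section, we allow the agents to make other demands. Each agent has a ranking and names at most $d$ of its prefixes. For each named prefix $P$ she states a rational \emph{quota} between $0$ and $|P|$, and a set $T$ meets this quota if $|T\cap P|$ is at least that number. This covers agents who are entitled to different shares, as well as agents who care about only a few items.

Let $\mu$ be the optimal value of the linear program that minimizes $y(S)$ over $y\in[0,1]^S$, subject to $y(P)$ being at least the quota for every named prefix $P$. Every set that meets all quotas has size at least $\mu$. Since $\mu$ may be far smaller than $m$, we want an error term that does not depend on $m$.

\begin{theorem}\label{thm:quotas}
If each of $n$ agents places quotas on at most $d$ prefixes of her ranking, then a deterministic polynomial time algorithm finds a set that meets all quotas and has size at most
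\[
\mu+O\left(n\log\left(2+\min\left\{d,\frac\mu n\right\}\right)\right).
\]
\end{theorem}

To obtain the dependence on $\mu$, we round one binary digit at a time, following Lov\'asz, Spencer, and Vesztergombi \cite{LovaszSpVe86}.

\begin{lemma}\label{lem:sparse}
Given $n$ rankings of $S$ and a rational vector $y\in[0,1]^S$, we can compute in deterministic polynomial time a set $T$ such that $|T\cap P|\ge y(P)$ for every prefix $P$ of every ranking, and $|T|\le y(S)+O(n\log(2+y(S)/n))$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log m\rceil$. Obtain $z$ by rounding each coordinate of $y$ up to a multiple of $2^{-J}$; this increases the total by at most $1$. We then take $j=J-1,\dots,0$ in turn. At the start of step $j$, all coordinates of $z$ are multiples of $2^{-j-1}$. Let $F_j$ be the set of items on which $z$ is an odd multiple. Theorem~\ref{thm:main}, applied to the rankings restricted to $F_j$, gives a set $U_j\subseteq F_j$ such that
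\[
|U_j\cap P|\ge\frac{|F_j\cap P|}2\ \text{ for all prefixes }P,
\qquad
|U_j|\le\frac{|F_j|}2+384n\log\left(1+\frac{|F_j|}n\right).
\]
(If $F_j$ is empty, so is $U_j$.) Add $2^{-j-1}$ to $z$ on $U_j$, and subtract the same amount on $F_j\setminus U_j$. All coordinates are now multiples of $2^{-j}$ in $[0,1]$. No prefix sum has decreased, and the total has increased by $2^{-j}(|U_j|-|F_j|/2)$.

At the end, $z$ is the indicator vector of a set $T$ that satisfies the prefix inequalities. Because the total never decreases, it is at most $|T|$ at every step, and so $|F_j|\le2^{j+1}|T|$. With $t=|T|/n$ and $t_0=y(S)/n$, we get
\[
t-t_0\le1+384\sum_{j\ge0}2^{-j}\bigl(j+1+\log(1+t)\bigr)=1537+768\log(1+t).
\]
The right side is at most $t/2+C$ for an absolute constant $C$, so $t\le2t_0+2C$. Substituting this into the right side gives $t-t_0=O(\log(2+t_0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quotas}]
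The linear program is feasible, as the all-ones vector shows. Compute an optimal vertex $y$ in polynomial time. At a vertex, $m$ linearly independent constraints hold with equality, and at most $nd$ of them are quotas. Hence $y$ has at most $nd$ fractional coordinates. Lemma~\ref{lem:round} then gives a set of size at most $\mu+384n\log(1+d)$, and Lemma~\ref{lem:sparse} gives one of size at most $\mu+O(n\log(2+\mu/n))$. Both sets meet all quotas, and we output the smaller one.
\end{proof}

For two agents, Suksompong \cite{Suksompong16} observed that $\lceil\frac{m+k-1}k\rceil$ items suffice for a set that is necessarily worth at least $1/k$ to both. We can now handle any number of agents, and take advantage of ties as well.

\begin{theorem}\label{thm:share}
Let $k\ge2$, and suppose that each of $n$ agents has at most $d$ indifference classes. Then a deterministic polynomial time algorithm finds a set of size at most
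\[
\frac mk+O\left(n\log\left(2+\min\left\{d,\frac m{kn}\right\}\right)\right)
\]
that is necessarily worth at least $1/k$ to all agents.
\end{theorem}

\begin{proof}
Break ties arbitrarily, and give each original nonempty top set $P$ the quota $|P|/k$. The vector whose coordinates all equal $1/k$ is feasible, so $\mu\le m/k$. The claim follows from Theorem~\ref{thm:quotas} and Lemma~\ref{lem:char}.
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

We now show that the error terms in Theorems~\ref{thm:main} and~\ref{thm:share} have the right order for three or more agents. These bounds concern existence, so they apply to algorithms of any running time.

\begin{theorem}\label{thm:lower}
For all integers $k,d\ge2$ and $3\le n\le m$, there are preferences of $n$ agents on $m$ items, with at most $d$ indifference classes each, such that every set that is necessarily worth at least $1/k$ to all agents has size at least
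\[
\frac mk+\frac n{100}\log\left(2+\min\left\{d,\frac m{kn}\right\}\right).
\]
\end{theorem}

We will divide the agents into triples and give each triple its own block of items. Within a block we use the cyclic recursion of Newman, Neiman, and Nikolov \cite{NewmanNeNi12}, together with their idea of adding up the worst prefixes of the three orders; see Franks \cite{Franks18} for another analysis. For $k=2$ and $3^r$ items, the lemma below is the three-agent bound of \cite{ManurangsiSu19}. We need other block sizes too, because items that lie in no block could be omitted to offset the surplus in the blocks.

Fix $k\ge2$ and put $a=\lfloor k/2\rfloor$. Call a positive integer $s$ \emph{admissible} if $s\equiv\pm a\pmod k$. In that case $s/k$ is at distance $a/k\ge\frac13$ from the nearest integer. Let $L_r=k(3^r-1)/2$. This is a multiple of $k$, and $L_r=3L_{r-1}+k$ for $r\ge1$.

\begin{lemma}\label{lem:block}
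For every integer $r\ge0$ and every admissible $s\ge L_r$, there are preferences of three agents on $s$ items, with $3^r$ indifference classes each, such that every set that is necessarily worth at least $1/k$ to all three has size at least $\frac sk+\frac{r+2}6$.
\end{lemma}

\begin{proof}
Number the agents $0,1,2$, and call the set of $s$ items with its three preferences a block $B$ of depth $r$. If $r=0$, each agent is indifferent between all items. If $r\ge1$, split $B$ into sets $B_0,B_1,B_2$ of sizes
\[
L_{r-1}+a,\qquad L_{r-1}+k-a,\qquad s-2L_{r-1}-k.
\]
These numbers are at least $L_{r-1}$ and are congruent to $a$, $-a$, and $s$ modulo $k$, so they are admissible. Make each $B_j$ a block of depth $r-1$. With indices taken modulo $3$, agent $i$ places $B_i$ above $B_{i+1}$, and $B_{i+1}$ above $B_{i+2}$. Inside each of these blocks she uses its $i$th preference.

Fix any set $T\subseteq B$, and write $\chi(A)=|T\cap A|-|A|/k$. This function is additive over disjoint sets, and $|\chi(A)|\ge\frac13$ whenever $|A|$ is admissible. For a block $B'$, define
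\[
D(B')=\sum_{i=0}^2\max_P\bigl(-\chi(P)\bigr),
\qquad
\Psi(B')=D(B')+\max\{\chi(B'),2\chi(B')\},
\]
where the $i$th maximum ranges over the top sets of the $i$th preference on $B'$, including the empty set. We show by induction on $r$ that $\Psi(B)\ge(r+2)/3$.

Let $r=0$. If $\chi(B)>0$, then $D(B)=0$, and if $\chi(B)<0$, then $D(B)=3|\chi(B)|$. In both cases $\Psi(B)=2|\chi(B)|\ge\frac23$.

Let $r\ge1$, and put $t_j=\chi(B_j)$. Consider the items placed above $B_j$. For agent $j$ there are none, for agent $j-1$ they form $B_{j-1}$, and for agent $j+1$ they form $B_{j+1}\cup B_{j-1}$. Adding them to a top set of that agent within $B_j$ gives a top set within $B$. Hence, for every $j$,
\[
D(B)\ge D(B_j)-t_{j+1}-2t_{j-1}.
\]
The numbers $t_0,t_1,t_2$ have absolute value at least $\frac13$, and two of them have the same sign. If two are positive, choose $j$ with $t_j,t_{j+1}>0$. Then
\[
\Psi(B)\ge D(B)+2(t_0+t_1+t_2)\ge D(B_j)+2t_j+t_{j+1}\ge\Psi(B_j)+\frac13.
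\]
If two are negative, choose $j$ with $t_j,t_{j-1}<0$. Then
\[
\Psi(B)\ge D(B)+(t_0+t_1+t_2)\ge D(B_j)+t_j-t_{j-1}\ge\Psi(B_j)+\frac13.
\]
This completes the induction.

If $T$ is necessarily worth at least $1/k$ to all three agents, then Lemma~\ref{lem:char} gives $D(B)=0$ and $\chi(B)\ge0$. Thus $2\chi(B)=\Psi(B)\ge(r+2)/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=\min\{d,m/(kn)\}$. Let $E$ be the maximum, over all instances with the given parameters, of the amount by which the size of a smallest suitable set exceeds $m/k$. We use two instances.

The first is the ordinal form of an example in \cite{Suksompong16}. Choose distinct items $x_1,\dots,x_{n-1}$. Each agent has two classes. For $i<n$, the upper class of agent $i$ is $\{x_i\}$, and the upper class of agent $n$ consists of the other $m-n+1$ items. By Lemma~\ref{lem:char}, a suitable set has at least $n-1+(m-n+1)/k$ items. Hence
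\[
E\ge(n-1)\left(1-\frac1k\right)\ge\frac n3\ge1.
\]
This proves the theorem when $\rho<3$.

For the second instance, assume that $\rho\ge3$. Let $g=\lfloor n/3\rfloor\ge n/5$ and $r=\lfloor\log_3(\rho-1)\rfloor$. Then $3^r+1\le d$ and $L_r+a\le k3^r/2\le m/g$. Form $g-1$ disjoint blocks of size $L_r+a$. From the remaining items, form one more block of the largest possible admissible size. This size is at least $L_r+a$, and fewer than $k$ items are left outside the blocks.

Assign three agents to each block. They order the block as in Lemma~\ref{lem:block} with depth $r$, and put all other items in one last class. Any remaining agents copy the first agent. Every top set within a block is a top set of the corresponding agent in $S$. By Lemmas~\ref{lem:char} and~\ref{lem:block}, a suitable set contains at least $|B|/k+(r+2)/6$ items from each block $B$. Summing over the blocks gives
\[
E\ge\frac{g(r+2)}6-1.
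\]
Now $r+2>\log_3(3\rho-3)\ge\log_3(2+\rho)$. Since $E\ge1$, we conclude that
\[
E\ge\frac{E+1}2\ge\frac n{60}\log_3(2+\rho)\ge\frac n{100}\log(2+\rho).\qedhere
\]
\end{proof}

Taking $k=2$ gives the counterpart of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lowermain}
For all $n\ge3$ and $m\ge1$, there are rankings of $m$ items by $n$ agents such that every set that is necessarily agreeable to all agents has size at least
\[
\frac m2+\frac n{200}\log\left(1+\frac mn\right).
\]
\end{theorem}

\begin{proof}
If $n\le m$, apply Theorem~\ref{thm:lower} with $k=2$ and $d=m$, and break all ties arbitrarily. Breaking ties only adds top sets, so the lower bound persists by Lemma~\ref{lem:char}. The claim follows because $(2+\frac m{2n})^2\ge1+\frac mn$.

If $n>m$, let every item be ranked first by some agent. Then all $m$ items are needed, and $\frac m2\ge\frac{\ln2}2\,n\log(1+m/n)$.
\end{proof}

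\section{Conclusion}

We have shown that when $n\ge3$ agents report only their preferences on single items, a smallest necessarily agreeable set has size $\frac m2+\Theta(n\log(1+m/n))$ in the worst case, and that a set within this bound can be found in deterministic polynomial time. For $3\le n\le m$, the same approach determines the order of the worst-case excess for every share $1/k$ with $k\ge2$ and every limit $d\ge2$ on the number of indifference classes.

Several questions remain. First, our upper and lower constants are far apart, and we do not know the best coefficient of $\log m$ even for three agents. Second, one could allow each agent to answer a few comparisons between subsets in addition to reporting her ranking, and ask how many comparisons are needed to bring the excess down to $O(n)$. Finally, our lower bound uses triples of agents who favor disjoint sets of items. It would be interesting to identify natural conditions on the similarity of the rankings under which the excess is much smaller.

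\end{document}
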